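\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\alg}{\texttt{TiPL}}

\title{Adversarial Linear Bandits with Hidden Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
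Linear contextual bandits with adversarial rewards and i.i.d.\ action sets admit $\sqrt T$ regret.
Existing algorithms reach this rate by evaluating policies on many stored or simulated action sets.
We study the problem when the learner never sees an action set.
In each round it posts a score vector, an agent takes the best-scoring action from a private random set, and the learner observes only that action and its reward.
We give an algorithm, \alg{} (tilted perturbed leader), with expected regret $\tO(d\sqrt T+d^{5/2})$ against an oblivious adversary, for actions and reward vectors in the unit ball of $\RR^d$.
For $T\ge d^3$ this matches, up to logarithms, the lower bound for a single known action set.
Thus hiding the action sets does not change the minimax rate.
When the sets are given through a linear optimization oracle, \alg{} makes exactly one oracle call per round, plays the answer, and stores $\tO(d^2)$ numbers.
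We also show that if the chosen action is hidden as well, the regret is linear for exponentially many rounds.
\end{abstract}

\section{Introduction}

Linear bandits with changing action sets model recommendation, routing and treatment selection, where the available options depend on who arrives.
A standard way to allow for non-stationarity is to draw the action sets independently from an unknown distribution and to let an adversary choose the reward vectors \citep{neu2014,neu2020}.
Regret $\tO(d\sqrt T)$ is attainable in this model if a simulator supplies free action sets \citep{dai2023}.
Without a simulator, \citet{liu2023} obtain $\tO(d\sqrt T)$ in time $T^{\Omega(d)}$, and $\tO(d^2\sqrt T)$ in time polynomial in the number $K$ of actions.
\citet{vanerven2025} obtain $\tO(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ with polynomially many calls to a linear optimization oracle, and they ask whether the optimal rate can be reached efficiently.

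These methods need to know what the current policy would have done on other action sets.
The reason is that a reward estimate must be normalized by the moments of the policy, and the policy keeps changing.
The simulator-free methods therefore keep past action sets and solve them again.
Methods that estimate the moments from fresh interactions have rates no better than $T^{5/6}$; see the discussion in \citet{liu2023}.

Often the action sets are not available at all.
A platform announces how options will be scored, each user picks the best of their own options, and the platform sees only what was picked.
The same restriction applies to a learner that can afford one call to a solver per round and has to act on the answer.
If the reward vector is constant, linear Thompson sampling already works under this restriction \citep{agrawal2013}.
If it is adversarial, we are not aware of any $\sqrt T$ bound, even with unlimited computation.
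Is $\sqrt T$ regret possible when the action sets are hidden, and what is the price in the dimension?

We show that, up to logarithms and an additive term, there is no price.
Our contributions are the following.
\begin{enumerate}
\item We propose \alg{}, which interacts with the action sets only by posting one score per round.
For actions in the unit ball and reward vectors of norm at most $G$, its expected regret is $\tO(d\sqrt T+Gd^{5/2})$ (Theorem~\ref{thm:main}).
The leading term is minimax optimal up to logarithms.
\item The result needs only that the \emph{mean} response to a score is optimal for that score.
It therefore also covers follow-the-perturbed-leader on an arbitrary fixed set with one oracle call per round, and episodic control with one call to a planner per episode.
\item We show that the chosen action cannot be dropped from the feedback.
With rewards alone, the regret is at least $T/2$ up to $T=e^{\Omega(d)}$ (Proposition~\ref{prop:lower}).
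\end{enumerate}

\paragraph{More Related Literature.}
Follow-the-perturbed-leader \citep{kalai2005} is the classical method that acts by posting random scores.
Under bandit feedback on a general fixed set, its regret bound long stood at $T^{2/3}$ \citep{dani2006}.
\citet{levy2026} obtain $\sqrt T$ on the hypercube and the ball.
The closest result for this family is that of \citet{wei2026}.
His adaptive Gaussian perturbation attains $\tO(d^{5/4}\sqrt T)$ on every fixed set using linear optimization oracles, and $\tO(d\sqrt T)$ if an optimal design is also supplied.
Continuous exponential weights attain $\tO(d\sqrt T)$ on a fixed set with polynomially many oracle calls per round \citep{ito2020}.

For a constant reward vector, \citet{hanna2022} study users who do not share their contexts, and \citet{hanna2023} reduce i.i.d.\ action sets to the set of mean actions.
A recent preprint attains $\cO(d\sqrt T)$ for a constant reward vector and a fixed set with one oracle call per round \citep{stags2027}.
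Optimizing through the choices of a best-responding agent is studied by \citet{roth2016}, for an objective that does not change over time.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:background} defines the model.
Section~\ref{sec:potential} introduces the potential function and its two main properties.
Section~\ref{sec:alg} describes \alg{}, and Section~\ref{sec:regret} bounds its regret.
Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix.

\section{Background and Preliminaries}
\label{sec:background}

\subsection{Linear Bandits with Hidden Action Sets}

Let $\mathcal A$ be a subset of the Euclidean unit ball of $\RR^d$, and let $G\ge1$.
Before the interaction, an adversary fixes $y_1,\dots,y_T\in\RR^d$ such that
\begin{equation}\label{eq:bounded}
\norm{y_t}\le G\qquad\text{and}\qquad|\ip{a,y_t}|\le1\quad\text{for all }a\in\mathcal A\text{ and all }t .
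\end{equation}
In round $t$ the learner posts a score $\theta_t\in\RR^d$.
It then observes an action $a_t\in\mathcal A$ and a reward $r_t\in[-1,1]$.
The action is drawn from a fixed Markov kernel $P(\cdot\mid\theta_t)$.
The reward is drawn from a law that depends only on $(t,a_t)$ and has mean $\ip{a_t,y_t}$.
The learner knows $d$, $G$ and $T$, but neither $\mathcal A$ nor $P$.

Write $x(\theta)$ for the mean of $P(\cdot\mid\theta)$.
Our only assumption on $P$ is that the response is optimal on average:
\begin{equation}\label{eq:response}
\ip{x(\theta),\theta}\ge\ip{x(\theta'),\theta}\qquad\text{for all }\theta,\theta'\in\RR^d .
\end{equation}
Then
\[
h(\theta):=\ip{x(\theta),\theta}=\max_{\theta'}\ip{x(\theta'),\theta}
\]
is convex, positively homogeneous and $1$-Lipschitz, and $x(\theta)$ is a subgradient of $h$ at $\theta$.
The best fixed score is $\sum_ty_t$.
With $x^*=x(\sum_ty_t)$, the regret is
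\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^T\ip{x^*,y_t}-\EE\sum_{t=1}^Tr_t .
\end{equation}
The model includes the following three problems.

\paragraph{Hidden Action Sets.}
Compact sets $A_t\subseteq\mathcal A$ are drawn i.i.d., and $a_t\in\arg\max_{a\in A_t}\ip{a,\theta_t}$, with a fixed measurable rule for ties.
Here $h(\theta)=\EE\max_{a\in A_1}\ip{a,\theta}$.
So \eqref{eq:regret} is the regret against the best fixed policy that \emph{does} see the action set.
This is the benchmark of \citet{liu2023}, who take $G=1$, and of \citet{vanerven2025}, who take $G=\sqrt d$.

\paragraph{One Oracle Call per Round.}
If all $A_t$ are equal, we have an adversarial linear bandit in which each round consists of one linear optimization whose answer is played.

\paragraph{Control through a Planner.}
Take an episodic Markov decision process with arbitrary fixed dynamics and state--action features $\phi$ in the unit ball.
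A planner executes an optimal policy for the reward $\ip{\phi,\theta_t}$, and $a_t$ is the average feature along the realized trajectory.
Then \eqref{eq:response} holds, and $r_t$ is the aggregate reward of the episode, divided by its length.

\medskip
The learner does need to observe $a_t$.

\begin{proposition}\label{prop:lower}
Let $d\ge2$ and $T\le e^{d/4}/2$.
For every learner that observes only the rewards, there are a fixed hidden action set and a constant unit reward vector for which $\Reg_T\ge T/2$.
\end{proposition}

\subsection{Notation}

We use $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{w}_V=\sqrt{w^\top Vw}$.
The symbol $\cO$ hides absolute constants only, and $\tO$ also hides powers of $\log(2dGT)$.
We assume that $T$ is a positive multiple of $3$; playing at most two leftover rounds arbitrarily adds $\cO(1)$ to the regret.
The parameters used throughout are
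\begin{equation}\label{eq:params}
\begin{gathered}
U=2dGT,\qquad \ell=\lceil12\log U\rceil,\qquad \rho=\frac1{\sqrt\ell},\qquad\kappa=\frac\rho{32},\\
\beta=4\sqrt{d\ell},\qquad\gamma=\frac{\kappa^2}{8d},\qquad\lambda=\frac{\kappa^2}{16dG^2}.
\end{gathered}
\end{equation}

\section{Smoothed Potential Function}
\label{sec:potential}

The learner draws its scores from a Gaussian $N(\mu,\Sigma)$, which we call the \emph{anchor}, or from a small modification of it.
Let $C=\Sigma^{1/2}$, $u\sim N(0,I_d)$ and $a\sim P(\cdot\mid\mu+Cu)$.
Define
\begin{equation}\label{eq:defs}
F(\mu,\Sigma)=\EE\,h(\mu+Cu),\qquad \bar x=\EE\,a,\qquad B=\EE[ua^\top].
\end{equation}
The learner never computes these quantities.
By \eqref{eq:bounded}, $\norm{By_t}\le1$ for all $t$.
Our potential is
\[
\Psi(\mu,\Sigma)=F(\mu,\Sigma)-\ip{x^*,\mu}.
\]
It is nonnegative because $h\ge\ip{x^*,\cdot}$.
It is also homogeneous: $\Psi(\mu/c,\Sigma/c^2)=\Psi(\mu,\Sigma)/c$ for $c>0$.

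\paragraph{Intuition Behind the Potential.}
If the anchor is held fixed, the observed actions are i.i.d., and regression on them estimates the sum $Y$ of the reward vectors.
The difficulty is that a fixed anchor does not react to the adversary.
We let the learner multiply the density of $u$ by approximately $1+\ip{p,u}$, where $\norm p\le\rho$.
This changes the total reward by $\ip{p,BY}$, which is linear in $p$.
Online gradient ascent on $p$ therefore gains about $\rho\norm{BY}$ over the anchor.
The first lemma shows that this gain pays for two things: moving the mean by $Y$, and widening the covariance in the direction of $Y$.
Each widening raises $\log\det\Sigma$, so the anchor will change only $\tO(d)$ times.

\begin{lemma}\label{lem:update}
If $\norm z_{\Sigma^{-1}}\le4\kappa$ and $\norm w_{\Sigma^{-1}}\le\kappa$, then
\[
F(\mu+z,\Sigma+ww^\top)\le F(\mu,\Sigma)+\ip{\bar x,z}+6\kappa\norm{Bz}+2\kappa\norm{Bw}+\norm Ce^{-\ell/2}.
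\]
\end{lemma}

The comparator may use directions that the anchor almost never produces, and in those directions regression is biased.
The second lemma shows that a bias which is small in the norm $\norm\cdot_{\Sigma^{-1}}$ costs only a small fraction of the potential.

\begin{lemma}\label{lem:distance}
For every anchor, $\norm{\bar x-x^*}_\Sigma\le2\sqrt\ell\,\Psi(\mu,\Sigma)+2\norm Ce^{-\ell/4}$.
\end{lemma}

\section{Tilted Perturbed Leader}
\label{sec:alg}

\subsection{Algorithm Description}

\paragraph{Phases and Roles.}
The algorithm runs in phases, and the anchor is constant within a phase.
A phase consists of \emph{steps} $k=1,2,\dots$, each made of three consecutive rounds.
A uniformly random permutation gives these rounds the roles \emph{monitor}, \emph{estimate} and \emph{tilt}.
The monitor round and the estimate round post independent draws from the anchor.
Indexing by steps within the phase, we write $(u_k,a_k,r_k)$ for the data of the monitor round and $(a_k',r_k')$ for the data of the estimate round.

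\paragraph{Tilting the Anchor.}
Let $\chi$ clip a real number to $[-1,1]$.
The tilt round draws $u\sim N(0,I_d)$ and posts
\begin{equation}\label{eq:tilt}
\mu+Cu\quad\text{with probability }\frac{1+\chi(\ip{p_k,u})}2,\qquad\mu-Cu\quad\text{otherwise}.
\end{equation}
Its observations are not used.
The vector $p_k$ starts at $p_1=0$ and is learned from the monitor rounds:
\begin{equation}\label{eq:ogd}
p_{k+1}=\Pi_\rho(p_k+\eta_kr_ku_k),\qquad\eta_k=\frac\rho{\sqrt{dk}},
\end{equation}
where $\Pi_\rho$ is the projection onto the ball of radius $\rho$.

\paragraph{Ending a Phase.}
A \emph{checkpoint} is a step $k$ that is a multiple of $\ell$.
At a checkpoint, the monitor data define
\begin{equation}\label{eq:ridge}
V_k=\lambda I+\sum_{i\le k}a_ia_i^\top,\qquad
\hY_k=kV_k^{-1}\sum_{i\le k}r_ia_i,\qquad
V_{k,q}=\lambda I+\sum_{\substack{i\le k\\ i\equiv q\ (\mathrm{mod}\ \ell)}}a_ia_i^\top
\end{equation}
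for $q=1,\dots,\ell$.
The estimate data define $V_k'$, $\hY_k'$ and $V_{k,q}'$ in the same way.
The phase continues if it passes two tests:
\begin{align}
V_{k,q}&\succeq(\beta k/\kappa)^2\,\Sigma^{-1}\quad\text{for all }q,&&\text{(coverage)}\label{eq:coverage}\\
\norm{\hY_k}_{\Sigma^{-1}}&\le\kappa.&&\text{(drift)}\label{eq:drift}
\end{align}
The tests use only monitor data.
This keeps the length of the phase independent of the actions in the estimate rounds.

\paragraph{Updating the Anchor.}
A failed test supplies a vector $w$ with $\norm w_{\Sigma^{-1}}=\kappa$.
If coverage fails for some $q$, we take $w=\kappa C\omega$, where $\omega$ is a unit eigenvector of $CV_{k,q}C$ for its smallest eigenvalue.
Then $\norm w_{V_{k,q}}<\beta k$.
If only the drift test fails, we take $w=\kappa\hY_k/\norm{\hY_k}_{\Sigma^{-1}}$.
If the horizon ends before any test fails, we take $w=0$.

Let $m$ be the last checkpoint that passed both tests, and let $z=\hY_m'$.
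If there is none, let $m=0$ and $z=0$.
The next anchor is
\begin{equation}\label{eq:anchor}
\mu_+=\frac{\mu+z}{1+\gamma},\qquad\Sigma_+=\frac{\Sigma+ww^\top}{(1+\gamma)^2}.
\end{equation}

\begin{algorithm}[t]
\caption{\alg{}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $d$, $G$, $T$. Set the parameters by \eqref{eq:params}, and set $\mu=0$, $\Sigma=I$.
\WHILE{rounds remain}
\STATE Set $p_1=z=w=0$ and clear the regression statistics.
\FOR{$k=1,2,\dots$, while rounds remain}
\STATE Assign the three roles to the next three rounds uniformly at random.
\STATE Post draws from $N(\mu,\Sigma)$ in the monitor and estimate rounds, and \eqref{eq:tilt} in the tilt round.
\STATE Compute $p_{k+1}$ by \eqref{eq:ogd}.
\IF{$k$ is a multiple of $\ell$}
\STATE If \eqref{eq:coverage} and \eqref{eq:drift} hold, set $z=\hY_k'$. Otherwise compute $w$ and leave the inner loop.
\ENDIF
\ENDFOR
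\STATE Update $(\mu,\Sigma)$ by \eqref{eq:anchor}.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} collects these rules.
It stores $\cO(d^2\ell)$ numbers.
On average, a round takes a constant number of products, inversions and eigendecompositions of $d\times d$ matrices.

\subsection{Relation to Existing Work}

Several ingredients are known.
Gaussian smoothing is the usual potential for perturbed leaders \citep{abernethy2014}, and \citet{wei2026} uses adaptive Gaussian perturbations for linear bandits.
\citet{ye2023} treats a Gaussian smoothing as a function of both the mean and the covariance and balances it against $\log\det\Sigma$; our analysis tracks the same two quantities.
The vector $r_ku_k$ is the standard Gaussian gradient estimate of zeroth-order optimization \citep{nesterov2017}.
Widening a covariance along the displacement of the mean resembles the rank-one update of \texttt{CMA-ES} \citep{hansen2001}.
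Counting phases by a determinant is familiar from \citet{abbasi2011}.
Shrinking the cumulative estimate to offset a bias is used by \citet{vanerven2025}, following \citet{lee2020}.

The difference from earlier adversarial algorithms lies in how the reward estimates are normalized.
Those algorithms move their sampling distribution in every round and must compute its moments.
In \alg{} the tilt does all the fast adaptation, and it needs no normalization.
The anchor changes rarely, and it is normalized by the Gram matrix of the very actions whose rewards are being regressed.
By exchangeability, this estimate has no bias beyond the ridge term, although the reward vector changes in every round.

\section{Regret Analysis}
\label{sec:regret}

We begin with a deterministic bound on the number of phases.

\begin{lemma}\label{lem:phases}
In every run and every phase, $\norm z+\norm w=\cO(U^2)$ and $\norm\Sigma=\cO(U^5)$.
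The number of phases is at most a deterministic number $J=\cO(d\ell^2)$.
\end{lemma}

Since $e^{-\ell/4}\le U^{-3}$, the last terms in Lemmas~\ref{lem:update} and~\ref{lem:distance} are $\cO(1)$ for every anchor that the algorithm uses.

The next three lemmas concern a single phase.
In them, probabilities and expectations are conditional on everything before that phase.
Let $n$ be the number of steps in the phase, so that $n-\ell\le m\le n$.
Let $v_k$ and $v_k'$ be the reward vectors of the monitor and estimate rounds of step $k$, and put
\[
Y_k=\sum_{i\le k}v_i,\qquad Y_k'=\sum_{i\le k}v_i'.
\]
We may draw the roles, the monitor data and the estimate data in advance for all remaining steps, as if the phase never ended.
Given the roles, the data of different rounds are then independent.
The actions $a_k,a_k'$ are i.i.d.\ and independent of the roles.

The first of the three lemmas says that the regression errors are small, both in the empirical norm and after multiplication by the unknown matrix $B$.

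\begin{lemma}\label{lem:event}
Let $\Delta(k)=c_0\big(\ell^{3/2}\sqrt{dk}+Gd^{3/2}\ell^{7/2}\big)$ for a sufficiently large absolute constant $c_0$.
There is an event $\cE$ of probability $1-\cO(U^{-11})$ on which the following hold at every checkpoint $k$.
\begin{enumerate}
\item[(a)] Each of $\norm{\hY_k-Y_k}_{V_k}$, $\norm{Y_k-Y_k'}_{V_k}$ and $\norm{\hY_k'-Y_k'}_{V_k'}$ is at most $\beta k$.
\item[(b)] If $V\in\{V_k,V_k',V_{k,1},\dots,V_{k,\ell}\}$ and $\norm\xi_V\le\beta k$, then $\norm{B\xi}\le\Delta(k)$.
\item[(c)] If \eqref{eq:coverage} holds, then $V_k'\succeq(\beta k/\kappa)^2\Sigma^{-1}$.
\end{enumerate}
\end{lemma}

Together with Section~\ref{sec:potential}, this bounds the regret of the anchor.
Write $\Psi$ and $\Psi_+$ for the potential before and after the update \eqref{eq:anchor}.

\begin{lemma}\label{lem:anchor}
In every phase,
\[
\EE\ip{x^*-\bar x,Y_n'}\le(1+\gamma)(\Psi-\EE\Psi_+)+8\kappa\,\EE\norm{BY_n}+\cO\big(\ell\sqrt{d\,\EE n}+Gd^{3/2}\ell^3\big).
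\]
\end{lemma}

The term $\norm{BY_n}$ can be of order $n$.
The tilt produces the same term with the opposite sign.

\begin{lemma}\label{lem:tilt}
Let $R$ be the sum of $\ip{x^*,y_t}-r_t$ over all rounds $t$ of the phase. Then
\[
\EE R\le3\,\EE\ip{x^*-\bar x,Y_n'}-\rho\,\EE\norm{BY_n}+4\sqrt{d\,\EE n}+1 .
\]
\end{lemma}

Since $24\kappa\le\rho$, the negative term dominates.
Summing over the phases gives our main result.

\begin{theorem}\label{thm:main}
Let the kernel $P$ satisfy \eqref{eq:response}, and let $y_1,\dots,y_T$ be any fixed sequence satisfying \eqref{eq:bounded}.
Then Algorithm~\ref{alg:main} has
\[
\Reg_T=\cO\Big(d\sqrt T\,\log^2(2dGT)+Gd^{5/2}\log^5(2dGT)\Big).
\]
\end{theorem}

\begin{remark}
\citet{dani2008} prove a lower bound of $\Omega(d\sqrt T)$, for $T$ at least of order $d^2$, with one known action set, a constant reward vector and rewards in $\{-1,1\}$.
After rescaling, their instance satisfies \eqref{eq:bounded} with $G=1$.
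A learner that knows the set can simulate one that posts scores, so the bound applies here.
Hence the minimax regret with hidden action sets is $d\sqrt T$, up to logarithms, whenever $T\ge G^2d^3$.
\end{remark}

\begin{remark}
The regret is at most $2T$, and $\min\{T,Gd^{5/2}\}\le d^{5/4}\sqrt{GT}$.
So $\Reg_T=\tO(d^{5/4}\sqrt{GT})$ for every horizon.
For $G=\sqrt d$, our bound is thus never worse than that of \citet{vanerven2025}, up to logarithms.
Once $T\ge d^4$ it equals the rate $\tO(d\sqrt T)$ that they ask for, and it uses $T$ oracle calls in total.
We do not obtain the refined rate $\sqrt{dT\log K}$ for small action sets, which is also part of their question.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

A learner that only posts scores and observes the chosen actions can attain the minimax rate $d\sqrt T$, up to logarithms, against adversarial linear rewards.
It needs no simulator, no stored action sets and no exploration basis.
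The proof rests on the fact that $\tO(d)$ Gaussian anchors suffice for the whole horizon once each is combined with a linear tilt.
Our guarantee is in expectation and against an oblivious adversary.
We leave open whether it extends to adaptive adversaries, and whether the additive term $Gd^{5/2}$ can be removed.

\appendix

\section{Some Useful Lemmas}

Let $\varphi$ be the standard normal density and $s\sim N(0,1)$.
For $t\ge0$ we have $\varphi(t+\sqrt\ell)\le e^{-\ell/2}\varphi(t)$, and therefore
\begin{equation}\label{eq:tails}
\EE(|s|-\sqrt\ell)_+\le e^{-\ell/2},\qquad\EE(s-\sqrt\ell)_+^2\le e^{-\ell/2}.
\end{equation}

\begin{lemma}[{\citealp[Theorem~3.5]{pinelis1994}}]\label{lem:pinelis}
Let $S_k$ be a martingale in a Hilbert space, with $S_0=0$ and increments of norm at most $c$.
Then $\PP(\norm{S_k}\ge t)\le2\exp(-t^2/(2kc^2))$.
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_k$ be i.i.d.\ symmetric $D\times D$ matrices with $0\preceq X_i\preceq I$.
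With probability at least $1-De^{-t}$, we have $k\,\EE X_1\preceq2\sum_iX_i+2tI$.
\end{lemma}
\begin{proof}
Since $e^{-X_i}\preceq I-X_i/2$, operator monotonicity of the logarithm gives $\log\EE e^{-X_i}\preceq-\EE X_1/2$.
For independent symmetric matrices $Z_i$, Lemma~3.4 of \citet{tropp2012} states that $\EE\,\tr\exp(\sum_iZ_i)\le\tr\exp(\sum_i\log\EE e^{Z_i})$.
Apply it to the constant matrix $\frac k2\EE X_1$ and the matrices $-X_i$.
This gives $\EE\,\tr\exp(\frac k2\EE X_1-\sum_iX_i)\le D$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[\citealp{zinkevich2003}]\label{lem:ogd}
Let $p_1=0$ and $p_{k+1}=\Pi_\rho(p_k+\eta_kg_k)$, with positive nonincreasing $\eta_k$.
For every sequence $(g_k)$ and every $n\ge1$,
\[
\sum_{k\le n}\ip{p_k,g_k}\ge\rho\Big\|\sum_{k\le n}g_k\Big\|-\frac{2\rho^2}{\eta_n}-\frac12\sum_{k\le n}\eta_k\norm{g_k}^2 .
\]
\end{lemma}

\section{Proofs of Sections~\ref{sec:background} and~\ref{sec:potential}}

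\subsection{Proof of Proposition~\ref{prop:lower}}

Draw $y$ uniformly from the unit sphere.
Let the action set be $\{y\}\cup\{a:\ip{a,y}=0,\ \norm a\le1\}$, with ties broken against $y$, and let $r_t=\ip{a_t,y}$.
The comparator earns $T$.
A score $\theta$ earns a nonzero reward only if $\ip{\theta,y}>\norm\theta/\sqrt2$.
For fixed $\theta$ this has probability at most $e^{-d/4}$, by the bound $e^{-d\epsilon^2/2}$ on the measure of a spherical cap at height $\epsilon$ \citep[Lemma~2.2]{ball1997}.

Fix the learner's randomness, and consider the $T$ scores that it posts when all rewards are zero.
They do not depend on $y$.
With probability at least $1-Te^{-d/4}\ge1/2$, none of them earns a reward, and then the learner earns nothing.
Its expected total reward, averaged over $y$, is therefore at most $T/2$.
So some $y$ gives $\Reg_T\ge T/2$. \qed

\subsection{Proof of Lemma~\ref{lem:update}}

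Put $\tau=\norm Ce^{-\ell/2}$ and $D(\xi)=F(\mu+\xi,\Sigma)-F(\mu,\Sigma)-\ip{\bar x,\xi}$.
We first show that for every $\xi$, with $\delta=\norm\xi_{\Sigma^{-1}}$,
\begin{equation}\label{eq:shift}
D(\xi)\le\frac\delta2\,e^{\delta\sqrt\ell+\delta^2/2}\,\norm{B\xi}+\frac{\delta^2}2\,\tau .
\end{equation}
Assume $\delta>0$, and let $\omega=C^{-1}\xi/\delta$, a unit vector.
Write $u=s\omega+u_\perp$, where $s\sim N(0,1)$ is independent of $u_\perp$.
The function
\[
f(b)=\EE\,h(\mu+Cu_\perp+bC\omega)
\]
is convex and $\norm C$-Lipschitz on $\RR$.
Its second derivative is thus a nonnegative measure $\nu$ of mass at most $2\norm C$.
Since $x(\cdot)$ is a subgradient of $h$, we have $f'(b)=\EE\ip{x(\mu+Cu_\perp+bC\omega),C\omega}$ for almost every $b$.

Let $\psi(t)=\EE f(s+t)=F(\mu+tC\omega,\Sigma)$. Then
\[
\psi'(0)=\ip{\bar x,C\omega},\qquad
\psi''(t)=\int\varphi(b-t)\,\nu(db),\qquad
\psi''(0)=\EE[sf'(s)]=\omega^\top BC\omega\le\frac{\norm{B\xi}}\delta .
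\]
Let $t\in[0,\delta]$.
If $|b-t|\le\sqrt\ell$, then $\varphi(b-t)/\varphi(b)=e^{t(b-t)+t^2/2}\le e^{\delta\sqrt\ell+\delta^2/2}$.
Otherwise $\varphi(b-t)\le e^{-\ell/2}/2$.
Hence $\psi''(t)\le e^{\delta\sqrt\ell+\delta^2/2}\psi''(0)+\tau$.
Since $D(\xi)=\psi(\delta)-\psi(0)-\delta\psi'(0)$, Taylor's formula gives \eqref{eq:shift}.

Now let $s$ be an independent standard normal variable.
By convexity of $F(\cdot,\Sigma)$,
\[
F(\mu+z,\Sigma+ww^\top)=\EE F(\mu+z+sw,\Sigma)\le F(\mu,\Sigma)+\ip{\bar x,z}+\tfrac12D(2z)+\tfrac12\EE D(2sw).
\]
For $\xi=2z$ we have $\delta\le8\kappa$, so the exponent in \eqref{eq:shift} is at most $1/4+1/32$. Thus
\[
\tfrac12D(2z)\le4e^{9/32}\kappa\norm{Bz}+16\kappa^2\tau\le6\kappa\norm{Bz}+16\kappa^2\tau .
\]
For $\xi=2sw$ we have $\delta\le2|s|\kappa$, so the exponent is at most $|s|/16+s^2/512\le1/32+s^2/16$.
Using $\EE[s^2e^{s^2/16}]=(8/7)^{3/2}$, we get
\[
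\tfrac12\EE D(2sw)\le e^{1/32}(8/7)^{3/2}\kappa\norm{Bw}+\kappa^2\tau\le2\kappa\norm{Bw}+\kappa^2\tau .
\]
The lemma follows because $17\kappa^2\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:distance}}

Let $f(u)=h(\mu+Cu)-\ip{x^*,\mu+Cu}$.
This function is nonnegative and $2\norm C$-Lipschitz, and $\EE f=\Psi(\mu,\Sigma)=:\Psi$.
The Gaussian Poincar\'e inequality gives $(\EE f^2)^{1/2}\le\Psi+2\norm C$.
Gaussian integration by parts gives $\EE[uf(u)]=\EE\nabla f(u)=C(\bar x-x^*)$.
For a unit vector $\omega$ and $s=\ip{u,\omega}$, the Cauchy--Schwarz inequality and \eqref{eq:tails} yield
\[
\ip{\omega,C(\bar x-x^*)}=\EE[sf]\le\sqrt\ell\,\Psi+\EE[(s-\sqrt\ell)_+f]\le\sqrt\ell\,\Psi+e^{-\ell/4}(\Psi+2\norm C).
\]
Take the maximum over $\omega$. \qed

\section{Properties of the Regression Estimates}

In this appendix $k\le T$, the actions $a_1,\dots,a_k$ are i.i.d.\ responses to a fixed anchor, and $V=\lambda I+\sum_ia_ia_i^\top$.

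\begin{lemma}\label{lem:ridge}
Let $v_1,\dots,v_k$ be fixed vectors satisfying \eqref{eq:bounded}, and let $Y=\sum_iv_i$.
Given the actions, let $r_1,\dots,r_k\in[-1,1]$ be independent with means $\ip{a_i,v_i}$.
Then $\hY=kV^{-1}\sum_ir_ia_i$ satisfies
\[
\EE\hY=Y-\lambda\,\EE[V^{-1}]\,Y\qquad\text{and}\qquad\PP\big(\norm{\hY-Y}_V>\beta k\big)\le2de^{-\ell}.
\]
\end{lemma}
\begin{proof}
The matrix $V$ is a symmetric function of the actions, so $\EE[V^{-1}a_ia_i^\top]$ does not depend on $i$.
Summing over $i$ shows that it equals $\frac1k(I-\lambda\EE V^{-1})$.
This proves the first claim.

For the second claim, write
\begin{equation}\label{eq:decomp}
\hY-Y=kV^{-1}\zeta-\lambda V^{-1}Y,\qquad\zeta=\sum_ia_i\big(r_i-\ip{a_i,Y/k}\big).
\end{equation}
Generate the actions as $a_{\pi(j)}=\alpha_j$, where the $\alpha_j$ are i.i.d.\ and $\pi$ is an independent uniform permutation.
Condition on $\alpha_1,\dots,\alpha_k$, which fixes $V$.
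Fix a coordinate, and let $c_j$ be that coordinate of $V^{-1/2}\alpha_j$.
Then $\sum_jc_j^2\le1$, and after relabeling we may assume $|c_1|\ge\dots\ge|c_k|$.
The same coordinate of $V^{-1/2}\zeta$ equals $(X-\EE X)+X'$, where
\[
X=\sum_jc_j\ip{\alpha_j,v_{\pi(j)}},\qquad X'=\sum_jc_j\big(r_{\pi(j)}-\ip{\alpha_j,v_{\pi(j)}}\big).
\]

Reveal $\pi(1),\pi(2),\dots$ in order.
Given $\pi(1),\dots,\pi(j-1)$, the permutations with two different values of $\pi(j)$ are matched by exchanging these two values.
The exchange alters the $j$-th term of $X$ and one later term, each by at most $2|c_j|$.
So the $j$-th increment of the Doob martingale of $X$ lies, conditionally, in an interval of length $4|c_j|$.
Hoeffding's lemma gives $\EE e^{t(X-\EE X)}\le e^{2t^2}$.
It also gives $\EE[e^{tX'}\mid\pi]\le e^{t^2/2}$.

The coordinate therefore has moment generating function at most $e^{5t^2/2}$.
It exceeds $\sqrt{10\ell}$ in absolute value with probability at most $2e^{-\ell}$.
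By a union bound, $\norm{V^{-1/2}\zeta}\le\sqrt{10d\ell}$ with probability at least $1-2de^{-\ell}$.
Finally,
\begin{equation}\label{eq:ridgebias}
\norm{\lambda V^{-1}Y}_V\le\sqrt\lambda\,\norm Y\le\sqrt\lambda\,Gk\le k .
\end{equation}
The claim follows from \eqref{eq:decomp} and $\sqrt{10d\ell}+1\le\beta$.
\end{proof}

The ridge $\lambda$ is too small for $V/k$ to dominate the second moment matrix of the actions.
It still controls their first absolute moments, and this suffices to control $B$.

\begin{lemma}\label{lem:extrapolate}
With probability at least $1-2de^{-\ell}$, for all $\xi\in\RR^d$,
\[
\norm{B\xi}\le\sqrt\ell\left(\frac2{\sqrt k}+\frac{12\,\ell\sqrt{d/\lambda}}k\right)\norm\xi_V .
\]
\end{lemma}
\begin{proof}
Below, $\EE$ refers to a fresh pair $(u,a)$ as in \eqref{eq:defs}.
Let $f_\xi(a)=\min\{|\ip{a,\xi}|,1\}$, which is $1$-Lipschitz in $\xi$.
The ball of radius $\sqrt d$ has a $(1/k)$-net with at most $(3k\sqrt d)^d\le e^{d\ell}$ points.
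Apply Lemma~\ref{lem:chernoff} with $D=1$ and $t=2d\ell$ at each of them.
With probability at least $1-e^{-\ell}$,
\[
k\,\EE f_\xi(a)\le2\sum_if_\xi(a_i)+4d\ell+3\qquad\text{whenever }\norm\xi\le\sqrt d .
\]
By the same lemma with $D=d$, with probability at least $1-de^{-\ell}$ we have $k\,\EE[aa^\top]\preceq2V+2\ell I$.

Assume both events.
By homogeneity we may take $\norm\xi_V^2=\lambda d$, so that $\norm\xi^2\le d$.
Then $k\,\EE\ip{a,\xi}^2\le4d\ell$ and $\sum_if_\xi(a_i)\le\sqrt k\,\norm\xi_V$.
Since $|b|\le\min\{|b|,1\}+b^2$ for real $b$,
\[
\EE|\ip{a,\xi}|\le\frac{2\norm\xi_V}{\sqrt k}+\frac{11d\ell}k=\left(\frac2{\sqrt k}+\frac{11\,\ell\sqrt{d/\lambda}}k\right)\norm\xi_V .
\]
For a unit vector $\omega$, \eqref{eq:tails} gives
\[
\omega^\top B\xi=\EE[\ip{u,\omega}\ip{a,\xi}]\le\sqrt\ell\,\EE|\ip{a,\xi}|+e^{-\ell/2}\norm\xi .
\]
The last term is at most $\norm\xi_V/(k\sqrt\lambda)$, which completes the proof.
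\end{proof}

\section{Proofs of Section~\ref{sec:regret}}

\subsection{Proof of Lemma~\ref{lem:phases}}

The matrix with columns $V_k^{-1/2}a_i$ has spectral norm at most one.
Hence $\norm{\hY_k}_{V_k}\le k^{3/2}$, and likewise $\norm{\hY_k'}_{V_k'}\le k^{3/2}$.
After a drift failure, $w$ is $\hY_k$ times a factor smaller than one.
After a coverage failure, $\norm w_{V_{k,q}}\le\beta k$.
All these Gram matrices dominate $\lambda I$, so
\[
\max\{\norm z,\norm w\}\le\beta T^{3/2}/\sqrt\lambda=512\,Gd\ell\,T^{3/2}=\cO(U^2).
\]
There are at most $T$ phases and initially $\Sigma=I$.
So \eqref{eq:anchor} gives $\norm\Sigma=\cO(U^5)$, and $\log\det\Sigma\le\cO(d\ell)$ at all times.

Every phase except possibly the last has $\norm w_{\Sigma^{-1}}=\kappa$.
For such a phase,
\[
\log\det\Sigma_+-\log\det\Sigma=\log(1+\kappa^2)-2d\log(1+\gamma)\ge\frac{\kappa^2}2-2d\gamma=\frac{\kappa^2}4 .
\]
The number of phases is therefore $\cO(d\ell/\kappa^2)=\cO(d\ell^2)$. \qed

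\subsection{Proof of Lemma~\ref{lem:event}}

Fix a checkpoint $k$.

(a) The first and third bounds follow from Lemma~\ref{lem:ridge}, applied conditionally on the roles.
For the second, condition instead on $a_1,\dots,a_k$, which are independent of the roles.
The vectors $v_i-v_i'$ are then independent and have mean zero.
By \eqref{eq:bounded}, $\norm{y_t}_{V_k}^2\le k+\lambda G^2\le2k$ for every $t$, so $\norm{v_i-v_i'}_{V_k}^2\le8k$.
Lemma~\ref{lem:pinelis} gives $\norm{Y_k-Y_k'}_{V_k}\le4k\sqrt\ell\le\beta k$ with probability at least $1-2e^{-\ell}$.

(b) Each of the $\ell+2$ matrices is built from at least $k/\ell$ i.i.d.\ actions.
Apply Lemma~\ref{lem:extrapolate} to each, and use $\sqrt{d/\lambda}=128\,dG\sqrt\ell$.
If $\norm\xi_V\le\beta k$, we obtain
\[
\norm{B\xi}\le\beta\sqrt\ell\,\Big(2\sqrt{k\ell}+12\,\ell^2\sqrt{d/\lambda}\Big)\le\Delta(k).
\]

(c) The $2\ell$ matrices $V_{k,q}$ and $V_{k,q}'$ are i.i.d.
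Let $\sigma$ be the probability that one of them dominates $(\beta k/\kappa)^2\Sigma^{-1}$.
We have $V_k'\succeq V_{k,q}'$ for every $q$.
So (c) can fail only if all $V_{k,q}$ dominate this matrix and no $V_{k,q}'$ does.
This has probability $\sigma^\ell(1-\sigma)^\ell\le4^{-\ell}$.

The total failure probability at one checkpoint is $\cO(d\ell e^{-\ell})$.
There are at most $T/\ell$ checkpoints, and $dTe^{-\ell}\le U^{-11}$. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}

By homogeneity of the potential,
\begin{equation}\label{eq:recursion}
(1+\gamma)\Psi_+=\Psi+\ip{\bar x-x^*,z}+Q,\qquad
Q:=F(\mu+z,\Sigma+ww^\top)-F(\mu,\Sigma)-\ip{\bar x,z}.
\end{equation}
We bound the expectations of the last two terms in turn.

\paragraph{The remainder $Q$.}
Work on $\cE$, and suppose first that $m>0$.
Both tests passed at $m$.
By \eqref{eq:coverage}, $V_m\succeq V_{m,1}$ and Lemma~\ref{lem:event}(c), every $\xi$ satisfies
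\begin{equation}\label{eq:compare}
\norm\xi_{\Sigma^{-1}}\le\frac\kappa{\beta m}\min\big\{\norm\xi_{V_m},\norm\xi_{V_m'}\big\}.
\end{equation}
Decompose
\[
z=\hY_m+(Y_m-\hY_m)+(Y_m'-Y_m)+(\hY_m'-Y_m').
\]
By \eqref{eq:drift}, \eqref{eq:compare} and Lemma~\ref{lem:event}(a), each term has $\Sigma^{-1}$-norm at most $\kappa$.
So $\norm z_{\Sigma^{-1}}\le4\kappa$.
Applying Lemma~\ref{lem:event}(b) to the last two terms, and using $\norm{By_t}\le1$ and $n-m\le\ell$, we also get
\[
\norm{Bz}\le\norm{BY_m}+2\Delta(m)\le\norm{BY_n}+\ell+2\Delta(n).
\]
Both bounds on $z$ hold trivially when $m=0$.

Next consider $w$.
After a coverage failure, $\norm w_{V_{n,q}}\le\beta n$ for some $q$, so $\norm{Bw}\le\Delta(n)$.
After a drift failure, $\norm{Bw}\le\norm{B\hY_n}\le\norm{BY_n}+\Delta(n)$.
In the remaining case $w=0$.
Lemma~\ref{lem:update} now shows that on $\cE$,
\[
Q\le8\kappa\norm{BY_n}+\cO(\kappa\Delta(n)).
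\]
Outside $\cE$ we use $Q\le2\norm z+\norm w=\cO(U^2)$, which holds because $h$ is $1$-Lipschitz.
This contributes $\cO(1)$ to the expectation.
By Jensen's inequality,
\begin{equation}\label{eq:Q}
\EE Q\le8\kappa\,\EE\norm{BY_n}+\cO\big(\ell\sqrt{d\,\EE n}+Gd^{3/2}\ell^3\big).
\end{equation}

\paragraph{The linear term.}
Let $b=\lambda(V_m')^{-1}Y_m'$, with $b=Y_m'=0$ if $m=0$.
The roles and the monitor data determine $m$ and $v_1',\dots,v_m'$.
Conditionally on them, the estimate data satisfy the hypotheses of Lemma~\ref{lem:ridge}.
Hence $\EE z=\EE[Y_m'-b]$.

On $\cE$, the bounds \eqref{eq:compare} and \eqref{eq:ridgebias} give
\[
\norm b_{\Sigma^{-1}}\le\frac{\kappa\sqrt\lambda\,G}\beta=\frac{\kappa^2}{16d\sqrt\ell}=\frac\gamma{2\sqrt\ell}.
\]
By Lemma~\ref{lem:distance}, it follows that $|\ip{\bar x-x^*,b}|\le\gamma\Psi+\cO(1)$ on $\cE$.
Outside $\cE$, this quantity is at most $2\norm{Y_m'}\le U$.
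Also $|\ip{\bar x-x^*,Y_n'-Y_m'}|\le2\ell$ by \eqref{eq:bounded}.
Therefore
\begin{equation}\label{eq:linear}
\EE\ip{\bar x-x^*,z}\le\EE\ip{\bar x-x^*,Y_n'}+\gamma\Psi+\cO(\ell).
\end{equation}
Take expectations in \eqref{eq:recursion}, insert \eqref{eq:Q} and \eqref{eq:linear}, and rearrange. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $\EE_k$ denote expectation given the first $k-1$ steps of the phase.
These steps determine $p_k$ and the event $\{n\ge k\}$.
Let $\bar v_k$ be the average of the three reward vectors of step $k$, and put $g_k=r_ku_k$.
Given also the roles of step $k$, the vector $g_k$ has mean $Bv_k$.
Since the roles are uniformly random,
\[
\EE_kv_k'=\bar v_k,\qquad\EE_kg_k=B\bar v_k,\qquad\EE_k\norm{g_k}^2\le d .
\]

The monitor round and the estimate round each have expected reward $\ip{\bar x,\bar v_k}$.
The function $\chi$ is odd, so the signed vector $\pm u$ in \eqref{eq:tilt} has density $1+\chi(\ip{p_k,\cdot})$ with respect to $N(0,I_d)$.
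With $(u,a)$ as in \eqref{eq:defs}, the expected reward of the tilt round is thus
\[
\ip{\bar x,\bar v_k}+\EE_{u,a}\big[\chi(\ip{p_k,u})\ip{a,\bar v_k}\big]\ge\ip{\bar x,\bar v_k}+\ip{p_k,B\bar v_k}-e^{-\ell/2}.
\]
Here we used $\EE_u(|\ip{p_k,u}|-1)_+\le e^{-\ell/2}$, which follows from $\norm{p_k}\le\ell^{-1/2}$ and \eqref{eq:tails}.
Summing over $k\le n$ and using $Te^{-\ell/2}\le1$, we get
\begin{equation}\label{eq:R}
\EE R\le3\,\EE\ip{x^*-\bar x,Y_n'}-\EE\sum_{k\le n}\ip{p_k,g_k}+1 .
\end{equation}

The vectors $\mathbf 1\{n\ge k\}(g_k-Bv_k)$ are martingale differences, so
\[
\EE\Big\|\sum_{k\le n}g_k-BY_n\Big\|^2\le d\,\EE n .
\]
Moreover, $2\rho^2/\eta_n=2\rho\sqrt{dn}$ and $\EE\sum_{k\le n}\eta_k\norm{g_k}^2\le d\,\EE\sum_{k\le n}\eta_k\le2\rho\,\EE\sqrt{dn}$.
Lemma~\ref{lem:ogd} and Jensen's inequality give
\[
\EE\sum_{k\le n}\ip{p_k,g_k}\ge\rho\,\EE\norm{BY_n}-4\rho\sqrt{d\,\EE n}.
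\]
Substitute this into \eqref{eq:R} and use $\rho\le1$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Number the phases $j=1,\dots,J$, with $J$ from Lemma~\ref{lem:phases}.
If the run has fewer phases, append empty ones that leave the anchor unchanged.
Let $n_j$ and $R_j$ be the length and the regret of phase $j$, and let $\Psi_j$ be the potential at its start.
Let $\Psi_{J+1}$ be the final potential.

Combine Lemmas~\ref{lem:anchor} and~\ref{lem:tilt}.
The coefficient of $\EE\norm{BY_n}$ is $24\kappa-\rho\le0$, so that term can be dropped.
Taking the expectation over the earlier phases and using Jensen's inequality, we obtain
\[
\EE R_j\le3(1+\gamma)(\EE\Psi_j-\EE\Psi_{j+1})+\cO\big(\ell\sqrt{d\,\EE n_j}+Gd^{3/2}\ell^3\big).
\]
We have $\Psi_1=\EE h(u)\le\sqrt d$, $\Psi_{J+1}\ge0$ and $\sum_jn_j\le T$.
Summing over $j$ and applying the Cauchy--Schwarz inequality gives
\[
\Reg_T\le6\sqrt d+\cO\big(\ell\sqrt{dJT}+JGd^{3/2}\ell^3\big)=\cO\big(d\sqrt T\,\ell^2+Gd^{5/2}\ell^5\big),
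\]
because $J=\cO(d\ell^2)$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abernethy et~al.(2014)]{abernethy2014}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing. \emph{COLT}, 2014.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal.
Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[arXiv:2612.40460(2027)]{stags2027}
Efficient randomized sampling for linear bandits with optimal minimax regret.
Preprint arXiv:2612.40460, 2027.

\bibitem[Ball(1997)]{ball1997}
K.~Ball.
An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.

\bibitem[Dai et~al.(2023)]{dai2023}
Y.~Dai, H.~Luo, C.-Y.~Wei, and J.~Zimmert.
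Refined regret for adversarial MDPs with linear function approximation. \emph{ICML}, 2023.

\bibitem[Dani and Hayes(2006)]{dani2006}
V.~Dani and T.~Hayes.
Robbing the bandit: Less regret in online geometric optimization against an adaptive adversary. \emph{SODA}, 2006.

\bibitem[Dani et~al.(2008)]{dani2008}
V.~Dani, T.~Hayes, and S.~Kakade.
Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem[Hanna et~al.(2022)]{hanna2022}
O.~Hanna, L.~Yang, and C.~Fragouli.
Learning from distributed users in contextual linear bandits without sharing the context. \emph{NeurIPS}, 2022.

\bibitem[Hanna et~al.(2023)]{hanna2023}
O.~Hanna, L.~Yang, and C.~Fragouli.
Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. \emph{COLT}, 2023.

\bibitem[Hansen and Ostermeier(2001)]{hansen2001}
N.~Hansen and A.~Ostermeier.
Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation}, 9(2), 2001.

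\bibitem[Ito et~al.(2020)]{ito2020}
S.~Ito, S.~Hirahara, T.~Soma, and Y.~Yoshida.
Tight first- and second-order regret bounds for adversarial linear bandits. \emph{NeurIPS}, 2020.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Lee et~al.(2020)]{lee2020}
C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang.
Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.

\bibitem[L\'evy et~al.(2026)]{levy2026}
L.~L\'evy, J.-L.~Valeau, A.~Akhavan, and P.~Rebeschini.
Self-concordant perturbations for linear bandits. \emph{COLT}, 2026. arXiv:2510.24187.

\bibitem[Liu et~al.(2023)]{liu2023}
H.~Liu, C.-Y.~Wei, and J.~Zimmert.
Bypassing the simulator: Near-optimal adversarial linear contextual bandits. \emph{NeurIPS}, 2023. arXiv:2309.00814.

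\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017}
Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2), 2017.

\bibitem[Neu and Olkhovskaya(2020)]{neu2020}
G.~Neu and J.~Olkhovskaya.
Efficient and robust algorithms for adversarial linear contextual bandits. \emph{COLT}, 2020.

\bibitem[Neu and Valko(2014)]{neu2014}
G.~Neu and M.~Valko.
Online combinatorial optimization with stochastic decision sets and adversarial losses. \emph{NeurIPS}, 2014.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.

\bibitem[Roth et~al.(2016)]{roth2016}
A.~Roth, J.~Ullman, and Z.~S.~Wu.
Watch and learn: Optimizing from revealed preferences feedback. \emph{STOC}, 2016.

\bibitem[Tropp(2012)]{tropp2012}
J.~Tropp.
User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.

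\bibitem[van Erven et~al.(2025)]{vanerven2025}
T.~van Erven, J.~Mayo, J.~Olkhovskaya, and C.-Y.~Wei.
An improved algorithm for adversarial linear contextual bandits via reduction. \emph{NeurIPS}, 2025. Revised version of June 2026, arXiv:2508.11931.

\bibitem[Wei(2026)]{wei2026}
C.-Y.~Wei.
Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

\bibitem[Ye(2023)]{ye2023}
H.~Ye.
Mirror natural evolution strategies. arXiv preprint, 2023.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
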